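# Fixed-Confidence Change Surface Identification under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A response that depends on several inputs changes abruptly along surfaces. We determine, with the exact asymptotic constant, how many adaptive noisy evaluations are needed to map all of these surfaces to accuracy $\eta$ with confidence $1-\delta$. The response is piecewise Lipschitz on $[0,1]^d$, and the surfaces have bounded curvature and unknown number and topology. For a smooth instance the answer is $(1+o(1))\,c^*\eta^{-(d-1)/2}\log(1/\delta)$, however $\eta$ and $\delta$ tend to zero. The constant $c^*$ is the surface integral of a function of the curvature divided by the squared jump. If the surface may carry $s$ small hidden defects, then $\log(1/\delta)$ becomes $\log((1+s)/\delta)$. One policy attains all of these bounds without knowing the instance or $s$. The function of the curvature is the value of a local design problem, which we evaluate within a factor of two in every dimension. In the plane we show that sampling the two sides of the change equally, which is optimal for a change point, is strictly suboptimal for a change curve.

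## 1 Introduction

The boundary between two phases of a material is a curve or a surface in the space of experimental conditions (Park et al., 2023). A cliff or a fault line on the sea bed is a curve on a map (Hall & Molchanov, 2003; Hayashi et al., 2019). Measurements in such problems are costly, and the map is only useful if all of it can be trusted. We would therefore like to know where to measure, and how many measurements a reliable map requires.

Lazzaro & Pike-Burke (2025) answered these questions for finitely many actions on a line. They showed that identifying $N$ change points with jumps $\Delta_i$, when further changes may be present, costs asymptotically $8\sigma^2\sum_i\Delta_i^{-2}\log(1/\delta)$ samples. These samples should be divided equally between the two sides of each change. They left open the cases of a continuous action space, of piecewise smooth rewards, and of finding all the changes when their number is unknown. The applications above have these features, and they are also multi-dimensional. In dimension $d\ge2$ there is a continuum of changes and a continuum of correct answers, and a sample at one place carries information about its neighbors.

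In this paper we determine the sample complexity of the multi-dimensional problem. The learner knows a lower bound $r$ on the reach of the change surface $\Sigma$ and a lower bound on the jump $\Delta(x)$. Let $V_s(v)$ be the set of environments that differ from a smooth environment $v$ only in $s$ balls of radius $\sqrt\eta$, so that $V_0(v)=\{v\}$. Our main result (Theorem 5.6) is that the stopping time $\tau$ satisfies

$$
\inf_{\pi}\sup_{v'\in V_s(v)}\mathbb E_{\pi,v'}[\tau]=(1+o(1))\,\frac{2\sigma^2}{(r\eta)^{(d-1)/2}}\left(\int_\Sigma\frac{\Phi(r\,\mathrm{II}(x))}{\Delta(x)^2}\,dS(x)\right)\log\frac{1+s}{\delta}.
$$

Here $\mathrm{II}$ is the second fundamental form of $\Sigma$, and $\Phi$ depends only on the dimension. No relation between $\eta$ and $\delta$ is assumed. The formula shows that the factor $\log(1/\eta)$ in worst-case bounds pays for the number of defects, and is absent at every smooth instance. Our policy, Change Surface Identification (CSI), attains the formula for all $v$ and $s$ at once. We also obtain the exact local minimax constant for a fixed budget (Corollary 5.7).

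The function $\Phi(H)$ lies within a factor of two of an explicit multiple of $\sqrt{\det(I-H^2)}$. This explicit value is exactly the cost of the best design that samples both sides equally (Theorem 4.3). In the plane one can always do strictly better by staggering the samples on the two sides (Theorem 4.4).

## 2 Related Work

**Change Points Under Bandit Feedback.** The fixed-confidence problem is due to Lazzaro & Pike-Burke (2025). Graf & Thuot (2026) give non-asymptotic bounds on a continuous interval and identify the role of the spacing between changes. Both papers concern piecewise constant functions of one variable.

**Active Boundary Estimation.** Rates of convergence for edges under sequential design were obtained by Korostelev (1999), Kim & Korostelev (2000), Hall & Molchanov (2003), Castro et al. (2005) and Castro & Nowak (2008). Yan et al. (2016) and Locatelli et al. (2018) give adaptive methods, and Golubev & Levit (2003) treat analytic edges. For boundaries of finite smoothness, these works give worst-case rates up to constant or logarithmic factors. To our knowledge, neither the leading constant nor its dependence on the instance was known. We use their device of line searches followed by interpolation, but at smooth instances it accounts for a vanishing share of our samples.

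**Fixed Confidence Pure Exploration.** Garivier & Kaufmann (2016) and, for several correct answers, Degenne & Koolen (2019) express the sample complexity as the value of a game when $\delta\to0$ in a fixed problem. Our local design problem is a game of this kind. Zhao (2026) finds an exact constant for Lipschitz optimization, letting $\delta\to0$ first and the accuracy tend to zero afterwards. In our problem the number of local games may grow much faster than $1/\delta$.

CSI follows the explore-then-verify scheme of Karnin (2016). Malloy & Nowak (2014) showed that sequential recovery of an $s$-sparse support costs order $\log s$ samples per coordinate. To adapt to $s$, we use a sequential form of Hochberg's (1988) step-up test. Curvature integrals of a similar shape govern the noiseless approximation of convex bodies by polytopes (Gruber, 1993).

## 3 Problem Setting

Let $d\ge2$, $k=d-1$ and $\mathcal A=[0,1]^d$. In round $t$ the learner plays $a_t\in\mathcal A$ and observes $Y_t=\mu(a_t)+\xi_t$, where the $\xi_t$ are independent $N(0,\sigma^2)$ variables. The learner knows $\sigma$ and three constants $r\in(0,1/4)$, $L>0$ and $\epsilon>0$.

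**Definition 3.1 (Environments).** The class $V$ consists of the pairs $v=(\Sigma,\mu)$ with the following properties.

1. The *change surface* $\Sigma\subset[r,1-r]^d$ is a non-empty compact $C^1$ hypersurface without boundary, possibly disconnected. Its unit normals $n(x)$ satisfy
$$|\langle x'-x,n(x)\rangle|\le|x'-x|^2/(2r)\qquad\text{for all }x,x'\in\Sigma.\tag{1}$$
2. The mean reward $\mu$ is Borel, and is $L$-Lipschitz on each component of $\mathcal A\setminus\Sigma$.
3. At each $x\in\Sigma$, the value $\mu(x)$ is one of the two one-sided limits of $\mu$. These limits differ by $\Delta(x)\ge\epsilon$.

Condition (1) says that $\Sigma$ has reach at least $r$ (Federer, 1959), so that a ball of radius $r$ rolls freely on both of its sides.

A policy consists of a sampling rule, a stopping time $\tau$ and a recommendation $\hat\Sigma$, which is a compact set. It may be randomized. We write $d_H$ for the Hausdorff distance.

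**Definition 3.2 ($(\eta,\delta)$-Policy).** For every $v\in V$, an $(\eta,\delta)$-policy $\pi$ satisfies
$$\mathbb P_{\pi,v}\big(d_H(\hat\Sigma,\Sigma)\le\eta\big)\ge1-\delta,\qquad\mathbb P_{\pi,v}(\tau<\infty)=1 .$$

A policy must be correct on all of $V$. We evaluate its cost at and around smooth environments.

**Definition 3.3 (Regular Environments and Defects).** An environment $v$ is *regular* if $\Sigma$ is $C^{2,\alpha}$ for some $\alpha\in(0,1]$ and Definition 3.1 also holds with some $r_1>r$ and $\epsilon_1>\epsilon$. For an integer $s\ge0$, the set $V_s(v)$ consists of the $v'\in V$ whose surface and mean reward coincide with those of $v$ outside a union of at most $s$ closed balls of radius $\sqrt\eta$.

We use the notation
$$M=\eta^{-k/2},\qquad\ell=\log\frac{1+s}{\delta},\qquad\ell_0=\log\frac1{\eta\delta},\qquad s_\eta=\Big\lfloor\frac{M}{\log(1/\eta)}\Big\rfloor .$$
Unless stated otherwise, limits are taken as $\eta\to0$ and $\delta\to0$ in any manner, uniformly over $0\le s\le s_\eta$. The volume of the unit ball of $\mathbb R^k$ is $\omega_k$. Matrix norms are operator norms. A $C^{1,1}$ function is one with a Lipschitz gradient, and bounds on its Hessian are meant almost everywhere.

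## 4 Warm-Up: A Single Cell

We first describe the problem that the learner faces on a piece of surface of width about $\sqrt\eta$. Section 5 shows that the costs of these pieces add up.

### 4.1 The Local Design Problem

Near one of its points, $\Sigma$ is the graph of a function $g$ over the tangent plane. Put $H=r\nabla^2g(0)$. To leading order, the perturbed graph $g(z)+\eta\,u(z/\sqrt{r\eta})$ obeys (1) when $\|H+\nabla^2u\|\le1$.

A sample just above $\Sigma$ sees this perturbation where $u>0$, and a sample just below sees it where $u<0$. Each such sample contributes $\Delta^2/(2\sigma^2)$ to the KL-divergence. The learner can stop once all the perturbations that remain plausible fit in a band of width $2\eta$. This leads to the following definition, in which $\mathcal H$ is the set of symmetric $k\times k$ matrices with $\|H\|<1$.

**Definition 4.1.** For $H\in\mathcal H$ and $T>0$, let $\mathcal U_T(H)$ be the set of $C^{1,1}$ functions $u$ on $\mathbb R^k$ that vanish outside $[0,T]^k$ and satisfy $\|H+\nabla^2u\|\le1$. A *design* is a pair $w=(w_+,w_-)$ of finite Borel measures on $\mathbb R^k$, with total mass $|w|$. Its *evidence* against $u$ is
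$$\mathrm{ev}_w(u)=w_+\{u>0\}+w_-\{u<0\}.$$
The design is *valid* if $\|u-u'\|_\infty\le2$ for all $u,u'\in\mathcal U_T(H)$ with $\mathrm{ev}_w(u)<1$ and $\mathrm{ev}_w(u')<1$. Set
$$\phi_T(H)=\inf\{|w|:w\text{ is valid}\},\qquad\Phi(H)=\sup_{T>0}\ \phi_T(H)/T^k .$$

**Lemma 4.2.** We have $\phi_T(H)/T^k\to\Phi(H)$ as $T\to\infty$. The function $\Phi$ is continuous on $\mathcal H$, depends only on the eigenvalues of $H$, and satisfies $\Phi(-H)=\Phi(H)$.

### 4.2 Explicit Bounds and Unequal Sampling

Call a design *balanced* if $w_+=w_-$, and define
$$\Psi(H)=\frac{2\sqrt{\det(I-H^2)}}{2^k\,\omega_k}.$$

**Theorem 4.3.** For all $k\ge1$ and $H\in\mathcal H$,
$$\tfrac12\Psi(H)\le\Phi(H)\le\Psi(H).$$
If only balanced designs are allowed, the least mass per unit volume tends to $\Psi(H)$ as $T\to\infty$. The uniform design attains this value.

For a single change point, the optimal proportions on the two sides are equal (Lazzaro & Pike-Burke, 2025). This principle fails for curves.

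**Theorem 4.4.** If $d=2$, then $\Phi(H)<\Psi(H)$ for every $H\in\mathcal H$.

The reason is that the band need not be centered on the true curve. The learner can sample more heavily above the curve in some places and below it in others, and report a slightly wavy estimate. The results of this section are proved in Appendices A and B.

## 5 Identifying Change Surfaces

For a regular environment we define
$$c^*(v)=\frac{2\sigma^2}{r^{k/2}}\int_\Sigma\frac{\Phi(r\,\mathrm{II}(x))}{\Delta(x)^2}\,dS(x).$$
By Lemma 4.2, the integrand does not depend on the choice of normal or of tangent basis. Theorem 4.3 gives
$$2\sigma^2A(v)\le c^*(v)\le4\sigma^2A(v),\qquad A(v)=\frac1{\omega_k(4r)^{k/2}}\int_\Sigma\frac{\sqrt{\det(I-r^2\,\mathrm{II}(x)^2)}}{\Delta(x)^2}\,dS(x).$$
Thus $A(v)M$ plays the role that $\sum_i\Delta_i^{-2}$ plays on the line.

### 5.1 Instance Dependent Lower Bound

We first prove a bound in probability, under a prior that scatters defects over the surface.

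**Proposition 5.1.** Let $v$ be regular and $\beta\in(0,1)$. For all small enough $\eta$ and all $s\le s_\eta$, there is a prior $\Pi$ on $V$ with $\Pi(V_s(v))\ge1-\beta$ and the following property. Let $\delta\in(0,1)$ be such that $\ell$ exceeds a constant depending on $v$ and $\beta$. Then every policy that stops almost surely and has error probability at most $\delta$ on average over $\Pi$ satisfies
$$\mathbb P_\Pi\big(\tau\ge(1-\beta)\,c^*(v)M\ell\big)\ge1-\delta-\beta .$$

The proof is in Appendix D. Intersecting this event with $V_s(v)$ and letting $\beta\to0$ gives our lower bound.

**Theorem 5.2.** For every regular $v$, all $(\eta,\delta)$-policies satisfy
$$\sup_{v'\in V_s(v)}\mathbb E_{\pi,v'}[\tau]\ge(1-o(1))\,c^*(v)M\ell .$$

The bound applies even to policies designed with knowledge of $v$ and $s$.

### 5.2 Sequential Approach

CSI predicts the surface from a sparse set of samples, audits the prediction cell by cell, and repairs the cells that fail. A prediction is never exact, so the audit needs designs that tolerate small errors. The designs must also control perturbations that extend beyond one cell. Fix a tuning parameter $\kappa\in(0,1/20]$.

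**Lemma 5.3.** Let $\|H\|\le1-\kappa$. There are $T\ge1$, $\rho>0$, a continuous function $f$ on $[0,T]^k$ and a design $w$ with the following properties.

1. The design consists of finitely many atoms in $[-1,T+1]^k$, each of mass at most $1$, and $|w|\le(\Phi(H)+\kappa)T^k$.
2. Every $C^{1,1}$ function $u$ on $[-1,T+1]^k$ with $\|H+\nabla^2u\|\le1-\kappa$ satisfies
$$\sup_{[0,T]^k}|u-f|\le1\qquad\text{or}\qquad w_+\{u>\rho\}+w_-\{u<-\rho\}\ge1 .$$

See Appendix E for the proof. We fix a finite $\kappa$-net $\mathcal N$ of $\{\|H\|\le1-\kappa\}$, and a choice of $(T,\rho,f,w)$ for each $H\in\mathcal N$. This finite library depends only on $d$ and $\kappa$. We put
$$r'=(1-3\kappa)r,\qquad\lambda=\sqrt{r'\eta},\qquad n_0=\lceil C_0\ell_0\rceil .$$
To *measure* an action is to average $n_0$ plays of it. The constant $C_0$ is large and the constant $a_0$ below is small. Both depend only on $d,r,L,\epsilon,\sigma,\kappa$.

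#### 5.2.1 Sampling Rule

**Detection.** Shift a grid of closed cubes of side $a_0$ uniformly at random, and start from the cubes that meet $[r,1-r]^d$. For a cube $K$ of side $a$, measure a lattice of mesh $a/(2d)$ in the concentric cube $3K$. Keep $K$ if two of these measurements differ by at least $\epsilon/2$. Split each kept cube into $2^d$ cubes and repeat, ending with the first side $h\le\sqrt\eta\log^2(1/\eta)$. The kept cubes of side $h$ are the *patches*, and $X$ is the set of their centers $x_K$.

**Prediction.** In each patch $K$, do the following.

1. Choose a unit vector $e$ that minimizes $\max\{|\langle e,x-x_K\rangle|:x\in X,\ |x-x_K|\le\sqrt h\}$. Use orthonormal coordinates $(z,y)\in\mathbb R^k\times\mathbb R$ with origin $x_K$ and $y$-axis $e$.
2. Measure $(0,\pm3dh)$ to obtain levels $\hat\mu_\pm$. A *line search* at $z$ is a noisy binary search for the change from $\hat\mu_-$ to $\hat\mu_+$ along $\{z\}\times[-3dh,3dh]$, with accuracy $\eta^2$ and error probability $\delta\eta^{3d}$.
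3. Draw $z_K$ uniformly from $[0,h]^k$. Run line searches at the *stencil* points $z_K+hi$, for $i\in\mathbb Z_{\ge0}^k$ with $|i|_1\le2$. Let $q$ be the quadratic polynomial that interpolates the results.
4. Choose $H\in\mathcal N$ nearest to $r'\nabla^2q$, with its $(T,\rho,f,w)$. Tile $\mathbb R^k$ by cubes $z_0+\lambda[0,T]^k$. The *cells* of $K$ are the tiles over which the graph of $q$ comes within $\sqrt\eta$ of $K$. If $\|r'\nabla^2q\|>1-\kappa$, mark all of them as *failed*.

**Audit.** In a cell with corner $z_0$, an atom of $w_\pm$ at $\zeta$ with mass $m$ defines a *probe* of mass $m$. Its action is $(z,q(z)\pm\rho\eta)$, where $z=z_0+\lambda\zeta$. The *score* of the probe starts at zero, and each play with reward $Y$ adds
$$\frac1{\sigma^2}\Big(\pm D\Big(Y-\frac{\hat\mu_++\hat\mu_-}2\Big)-\kappa\epsilon|D|\Big),\qquad D=\hat\mu_+-\hat\mu_- .\tag{2}$$
The probe has *passed at level $x$* if its score has ever reached $mx$.

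#### 5.2.2 Stopping Time and Recommendation

Let $F$ be the current number of failed cells. The audit ends when every probe in every other cell has passed at level $\log(8(1+F)/\delta)$. A union bound over the cells would put $M$ in place of $F$. This is unnecessary, because a surface with many mispredicted cells produces many failures, and these raise the level.

> **Algorithm 1: Change Surface Identification, CSI($\kappa$)**
>
> 1. **Input:** accuracy $\eta$, confidence $\delta$.
> 2. Run Detection, then run Prediction in every patch.
> 3. **While** some probe in a cell that has not failed has not passed at level $\log(8(1+F)/\delta)$:
>    - if it has been played fewer than $n_0$ times, play it once;
>    - otherwise mark its cell as failed.
> 4. Over each cell that has not failed, take the graph of $q(z)+\eta f((z-z_0)/\lambda)$.
> 5. Over each failed cell, run line searches on a regular grid of mesh between $a_0\sqrt\eta/2$ and $a_0\sqrt\eta$, and take the graph of the multilinear interpolant.
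> 6. **Return** the union $\hat\Sigma$ of these graphs.

**Proposition 5.4.** There are $\eta_0,C>0$, depending only on $d,r,L,\epsilon,\sigma,\kappa$, such that for all $\eta\le\eta_0$ and $\delta\in(0,1)$, CSI($\kappa$) is an $(\eta,\delta)$-policy and $\sup_{v\in V}\mathbb E_v[\tau]\le CM\ell_0$.

The proof is in Appendix F. By Theorem 5.2 with $s=s_\eta$, the order $M\ell_0$ is minimax optimal over $V$.

### 5.3 Asymptotic Upper Bound

**Theorem 5.5.** For every regular $v$ there are constants $c_\kappa(v)$, with $c_\kappa(v)\to c^*(v)$ as $\kappa\to0$, such that CSI($\kappa$) satisfies
$$\sup_{v'\in V_s(v)}\mathbb E_{v'}\big[(\tau-c_\kappa(v)M\ell)_+\big]=o(M\ell).$$
Moreover, there is a choice $\kappa=\kappa(\eta,\delta)$, independent of $v$ and $s$, for which CSI is an $(\eta,\delta)$-policy when $\eta$ and $\delta$ are small and the same bound holds with $c^*(v)$ in place of $c_\kappa(v)$.

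The proof is in Appendix G. Theorems 5.2 and 5.5 together give the main result.

**Theorem 5.6.** Let $d\ge2$ and let $v$ be regular. As $\eta,\delta\to0$, uniformly over $0\le s\le s_\eta$,
$$\inf_{(\eta,\delta)\text{-policies }\pi}\ \sup_{v'\in V_s(v)}\mathbb E_{\pi,v'}[\tau]=(1+o(1))\;c^*(v)\;\eta^{-(d-1)/2}\,\log\frac{1+s}{\delta}.$$
CSI attains this value simultaneously for all regular $v$ and all such $s$.

Both bounds also hold in probability, so they locate a sharp threshold for a fixed budget.

**Corollary 5.7.** Let $v$ be regular, let $b>0$, and put $\eta=(b\log n/n)^{2/(d-1)}$. Taking the infimum over all procedures that use at most $n$ samples,
$$\lim_{n\to\infty}\ \inf\ \sup_{v'\in V_{s_\eta}(v)}\mathbb P_{v'}\big(d_H(\hat\Sigma,\Sigma')>\eta\big)=\begin{cases}0&\text{if }b>c^*(v),\\1&\text{if }b<c^*(v).\end{cases}$$

*Proof.* Take $s=s_\eta$. If $\delta$ is fixed or $\delta=1/\log n$, then $M\ell\sim n/b$. For $b>c^*(v)$, run CSI with $\delta=1/\log n$ and stop it after $n$ plays. By Theorem 5.5 and Markov's inequality, it finishes in time with probability tending to one.

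For $b<c^*(v)$, suppose that the worst-case error is at most $\delta_0<1$ for infinitely many $n$. Choose $\beta$ with $\delta_0+2\beta<1$ and $(1-\beta)c^*(v)>b$. Proposition 5.1 with $\delta=\delta_0+\beta$ gives $\tau>n$ with positive probability, a contradiction. ∎

## 6 Discussion and Future Work

We have found the exact asymptotic cost of mapping change surfaces in every dimension, and one policy that attains it. The sum over change points becomes a curvature integral. The logarithmic factor counts the defects of the surface, and equal sampling of the two sides can be suboptimal.

Some questions remain. We have no closed form for $\Phi$, even for $d=2$. We also prove only that the library of near-optimal designs exists, with no bound on the time needed to compute it. Building the library from the uniform design gives the constant $4\sigma^2A(v)$ by the same proof, which loses at most a factor of two. Finally, condition (1) excludes corners and junctions of three phases, and it would be interesting to allow them.

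# Appendix

# Proofs for Section 4

## A Proofs of Theorem 4.3 and Lemma 4.2

For a matrix $A$ write $A[z]=z^\top Az$. Put $P=I+H$, $Q=I-H$ and $R=(I-H^2)/2$. The constraint $\|H+\nabla^2u\|\le1$ reads $-P\preceq\nabla^2u\preceq Q$, and
$$\min_x\big(P[x]+Q[x-z]\big)=R[z].\tag{3}$$
The ellipsoid $E=\{z:R[z]<2\}$ has volume $|E|=2/\Psi(H)$. Replacing $u$ by $-u$ exchanges $P$ and $Q$ and leaves $E$ unchanged. By the Arzelà–Ascoli theorem, $\mathcal U_T(H)$ is compact in the supremum norm.

The next lemma identifies $E$ as the smallest support of a bump of height one. It rests on the extension condition of Wells (1973), and the construction by a convex envelope follows Azagra et al. (2018).

**Lemma A.1.**

1. There are $C^{1,1}$ functions $u^+\ge0\ge u^-$ that vanish outside $E$ and satisfy $u^\pm(0)=\pm1$ and $\|H+\nabla^2u^\pm\|\le1$.
2. If $u\in\mathcal U_T(H)$ and $\|u\|_\infty\ge1$, then $\{u\ne0\}$ has volume at least $|E|$.

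*Proof.* (1) Let $G$ be the convex envelope of $G_0(z)=\min(Q[z]/2,\ |z|^2-1)$. We have
$$G_0(z+x)+G_0(z-x)\le2G_0(z)+2|x|^2 .$$
Averaging this over the points of a convex combination and taking the infimum shows that $G$ satisfies the same inequality. Hence $G$ is $C^{1,1}$ with $0\preceq\nabla^2G\preceq2I$.

The function $u^+(z)=Q[z]/2-G(z)$ is non-negative and satisfies $-P\preceq\nabla^2u^+\preceq Q$. Since $G(0)=\min G_0=-1$, we have $u^+(0)=1$. If $z\notin E$, then (3) shows that the affine function $x\mapsto(Q[x]-Q[x-z])/2$ lies below $G_0$. So $G(z)\ge Q[z]/2$ and $u^+(z)=0$. Exchanging $P$ and $Q$ gives $-u^-$.

(2) After a translation and a change of sign, we may assume that $u(0)=\max u\ge1$. Almost every zero $z$ of $u$ has $\nabla u(z)=0$. For such $z$ and all $x$,
$$1-P[x]/2\le u(x)\le Q[x-z]/2 .$$
By (3), $z\notin E$. ∎

*Proof of Theorem 4.3.* Let $w_+=w_-$ be Lebesgue measure on $[0,T]^k$ divided by $|E|$. By Lemma A.1(2), $\mathrm{ev}_w(u)<1$ implies $\|u\|_\infty<1$. So this design is valid, and its mass is $\Psi(H)T^k$.

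Conversely, let $w$ be valid and let $a>1$. Suppose that $x+\sqrt aE\subset[0,T]^k$. The two functions $a\,u^\pm((\cdot-x)/\sqrt a)$ lie in $\mathcal U_T(H)$ and differ by $2a>2$ at $x$. So at least one of $w_+$ and $w_-$ gives mass at least $1$ to $x+\sqrt aE$. Integrating over $x$ gives
$$|w|\,a^{k/2}|E|\ge(1-o(1))T^k\qquad(T\to\infty).$$
For a balanced design both measures have this mass, and the right side doubles. Let $a\downarrow1$. ∎

*Proof of Lemma 4.2.* Let $O$ be an orthogonal matrix. As $S\to\infty$, the cube $[0,S]^k$ contains $(1-o(1))(S/T)^k$ disjoint translates of $O(0,T)^k$. A valid design for $\mathcal U_S(OHO^\top)$ restricts on each of them to a copy of a valid design for $\mathcal U_T(H)$. Hence
$$\liminf_{S\to\infty}\phi_S(OHO^\top)/S^k\ge\phi_T(H)/T^k .$$
This gives both the limit and the invariance under conjugation. Replacing $u$ by $-u$ and exchanging $w_+$ with $w_-$ gives $\Phi(-H)=\Phi(H)$.

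Let $\theta\in(0,1)$ and $\|H'-H\|\le(1-\theta)(1-\|H\|)$. The identity
$$H'+\theta\nabla^2u=\theta(H+\nabla^2u)+(1-\theta)H+(H'-H)\tag{4}$$
shows that $u\mapsto u(\sqrt\theta\,\cdot)$ maps $\mathcal U_T(H)$ into $\mathcal U_{T/\sqrt\theta}(H')$. So $\Phi(H')\ge\theta^{k/2}\Phi(H)$. Exchanging $H$ and $H'$ proves continuity. ∎

## B Proof of Theorem 4.4

Here $k=1$. Write $E=(-l,l)$, so that $Rl^2=2$ and $\Psi(H)=1/l$. Let $b=3/\sqrt8>1$, which is the mean of $1/(1+\frac13\cos)$ over a period.

**The design.** For small $\gamma>0$, put $p=2l(1+b\gamma)$ and $c(z)=\frac13\cos(2\pi z/p)$. Let $w_\pm$ be the measures on $\mathbb R$ with densities
$$\frac{1+\gamma}{b\,p\,(1\pm c(z))}.$$
Each has mass $1+\gamma$ per period. All values of the two densities lie within a factor of two of one another.

Let $l_\pm(x)$ be the half-length of the interval centered at $x$ with $w_\pm$-mass $1$. The gap between this interval and its translate by $p$ is centered at $x+p/2$ and has mass $\gamma$. Therefore $p-2l_\pm(x)=\gamma bp(1\mp c(x))+O(\gamma^2)$, which gives, uniformly in $x$,
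$$(l_\pm(x)/l)^2=1\pm2b\gamma\,c(x)+O(\gamma^2).\tag{5}$$

**Removing sign changes.** Let $u$ have compact support, with $-P\le u''\le Q$ and $\mathrm{ev}_w(u)<1$. Suppose that $u(x)>0$, and let $(z_1,z_2)$ be the component of $\{u>0\}$ containing $x$. Put $d_i=|u'(z_i)|/Q$.

Since $u''\le Q$, the function $u$ is negative on $(z_1-2d_1,z_1)$ and on $(z_2,z_2+2d_2)$. The densities differ by at most a factor of two, so the interval $J=[z_1-d_1,z_2+d_2]$ satisfies
$$w_+(J)\le\mathrm{ev}_w(u)<1 .$$
Define a $C^{1,1}$ function $\tilde u$ that equals $u$ on $[z_1,z_2]$, has second derivative $Q$ on the rest of $J$, and is constant on each side of $J$. Then $-P\le\tilde u''\le Q$. Also $\tilde u\le0$ outside $(z_1,z_2)$, and $\tilde u'=0$ at both ends of $J$.

**Bounding the height.** Put $x^*=x+u'(x)/P$ and $a=u(x)+u'(x)^2/(2P)$. For either endpoint $z$ of $J$ and all $t$,
$$a-P(t-x^*)^2/2\le\tilde u(t)\le Q(t-z)^2/2 .$$
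The first inequality gives $x^*\in J$. By (3), $|z-x^*|\ge l\sqrt a$ for both endpoints. Since $w_+(J)<1$, it follows that $a\le(l_+(x^*)/l)^2$. Now (5) yields
$$u(x)\le1+2b\gamma\,c(x)+C\gamma|u'(x)|-\frac{u'(x)^2}{2P}+C\gamma^2\le1+2b\gamma\,c(x)+C'\gamma^2 ,$$
where $C$ and $C'$ depend only on $H$. The final bound is trivial when $u(x)\le0$. The same argument applied to $-u$ gives $-u(x)\le1-2b\gamma c(x)+C'\gamma^2$.

Thus every $u$ with evidence below $1$ is within $\theta=1+C'\gamma^2$ of the function $2b\gamma c$. The map $u\mapsto\theta u(\cdot/\sqrt\theta)$ preserves the constraint on $u''$. So contracting the design by the factor $\sqrt\theta$ and restricting it to $[0,T]$ gives a valid design for every $T$. Hence
$$\Phi(H)\le\frac{2(1+\gamma)\sqrt\theta}{p}=\Psi(H)\big(1-(b-1)\gamma+O(\gamma^2)\big),$$
which is less than $\Psi(H)$ for small $\gamma$. ∎

# Proofs for Section 5

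## C Standard Facts

**Lemma C.1 (Surfaces of Positive Reach).** There are $c,C>0$, depending only on $d$ and $r$, such that every change surface has the following properties.

1. Let $x\in\Sigma$ and $a\le c$, and let $e$ be a unit vector within $\theta\le c$ of a unit normal at $x$. Use coordinates with origin $x$ and $y$-axis $e$. Then $\Sigma\cap\{|z|\le a,|y|\le a\}$ is the graph of a $C^{1,1}$ function $g$ on $\{|z|\le a\}$, with
$$|\nabla g|\le C(\theta+a),\qquad\|\nabla^2g\|\le1/r+C(\theta+a).$$
2. For $a\le1$, the surface can be covered by $Ca^{-k}$ balls of radius $a$.

The graph property is standard (Federer, 1959, Section 4; Aamari & Levrard, 2019). The Hessian bound follows because (1) bounds the first-order Taylor remainder of $g$ by $(1+\|\nabla g\|_\infty^2)^{3/2}|z'-z|^2/(2r)$. Part 2 follows from part 1. Conversely, Taylor's formula shows that (1) holds for any two points of a graph over a convex set on which $\|\nabla^2g\|\le1/r$.

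**Lemma C.2 (Noisy Binary Search; Feige et al., 1994).** Suppose that comparisons with an unknown threshold are answered independently, each correctly with probability at least $2/3$. Then the threshold can be located among $N$ ordered positions, with error probability at most $\delta'\le1/2$, using at most $O(\log(N/\delta'))$ comparisons.

## D Proof of Proposition 5.1

We first dualize the local design problem. For any set of perturbations that one answer can serve, there is a distribution on the other perturbations that every single sample is unlikely to see.

**Lemma D.1.** Let $\mathcal U=\mathcal U_T(H)$ and suppose that $\phi=\phi_T(H)>0$. Let $O\subset\mathcal U$ be relatively open, possibly empty, with diameter at most $2$. There is a probability measure $\nu_O$ on $\mathcal U\setminus O$ such that, for all $z$,
$$\nu_O\{u:u(z)>0\}\le1/\phi,\qquad\nu_O\{u:u(z)<0\}\le1/\phi .$$

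*Proof.* The set $\mathcal U\setminus O$ is compact. It is non-empty, since otherwise the zero design would be valid. Consider the continuous payoff $f_n(u;z,\pm)=\min(1,n(\pm u(z))_+)$.

Suppose that a probability measure $w$ on $[0,T]^k\times\{\pm\}$ had $\int f_n(u;\cdot)\,dw\ge a>1/\phi$ for all $u\notin O$. Then $w/a$ would be a valid design of mass below $\phi$, which is impossible. By the minimax theorem for continuous games on compact metric spaces (Glicksberg, 1952), some probability measure $\nu_n$ on $\mathcal U\setminus O$ has $\int f_n(\cdot\,;z,\pm)\,d\nu_n\le1/\phi$ for all $(z,\pm)$.

Let $\nu_O$ be a weak limit point of $(\nu_n)$. Since $f_n$ increases with $n$, we have $\int f_m\,d\nu_O\le1/\phi$ for every $m$. Let $m\to\infty$. ∎

Now fix a small $\gamma>0$.

**Step 1: the alternatives.** By the Vitali covering theorem, we can choose finitely many disjoint compact pieces $\Sigma_j\subset\Sigma$ as follows. Each $\Sigma_j$ is the graph of a function $g_j$ over a cube $S_j$, centered at a point $x_j\in\Sigma$ in the tangent plane there. Put $H_j=r\nabla^2g_j(0)$, so that $\|H_j\|\le r/r_1$. We take the pieces so small that, over a convex neighborhood of $S_j$,
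$$|\nabla g_j|\le\gamma/2,\qquad\|r\nabla^2g_j-H_j\|\le\gamma(1-r/r_1),\qquad\Delta\le(1+\gamma)\Delta(x_j).$$
We also let them cover so much of $\Sigma$ that
$$\sum_j\frac{|S_j|\,\Phi(H_j)}{\Delta(x_j)^2}\ge(1-\gamma)\int_\Sigma\frac{\Phi(r\,\mathrm{II})}{\Delta^2}\,dS.\tag{6}$$
By Lemma 4.2, there is $T$ with $\phi_j:=\phi_T(H_j)\ge(1-\gamma)\Phi(H_j)T^k$ for all $j$. None of these choices depends on $\eta$.

Put $\eta_1=(1+2\gamma)\eta$ and $\lambda_1=\sqrt{r\eta_1/(1-\gamma)}$. Fill all but a fraction $o(1)$ of each $S_j$ with non-overlapping cells $z_b+\lambda_1[0,T]^k$. Let $B\asymp M$ be the total number of cells. When discussing a cell $b$, we write $j$ for the index of its piece. Given functions $u_b\in\mathcal U_T(H_j)$, one for each cell, replace $g_j$ by
$$g_j+\eta_1\sum_{b\subset S_j}u_b\big((\cdot-z_b)/\lambda_1\big).$$
By (4) with $\theta=1-\gamma$, the Hessian of this function has norm at most $1/r$. For small $\eta$ its slope is at most $\gamma$.

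The new surface satisfies (1). Indeed, there is a fixed $d_0>0$ such that two points closer than $d_0$ are either both outside the pieces or both on one perturbed graph. For the other pairs, points move by $O(\eta)$ and normals by $O(\sqrt\eta)$. So (1) follows, for small $\eta$, from its validity for $\Sigma$ with $r_1>r$.

To define the new mean reward, extend the restriction of $\mu$ to each component of $\mathcal A\setminus\Sigma$ to an $L$-Lipschitz function on $\mathbb R^d$. Call an action near $\Sigma_j$ *upper* or *lower* according to the side whose value it takes under $v$. An upper action strictly below the new graph receives the lower extension. A lower action strictly above it receives the upper extension. All other rewards are unchanged. The components of the complement correspond one to one with the old ones, and jumps change by $O(\eta)$. So the new environment belongs to $V$ for small $\eta$.

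Let $A_b$ be the set of actions whose reward $u_b$ can affect. These sets are disjoint. All the changes made in one cell lie in $N_0$ balls of radius $\sqrt\eta$, with $N_0$ independent of $\eta$.

For $a\in A_b$, let $D_u(a)$ be the change of mean when $u_b=u$. Then $|D_u(a)|\le\Delta_j:=(1+2\gamma)\Delta(x_j)$. An upper action changes only if $u$ is positive at its position, and a lower action only if $u$ is negative there. So the measures of Lemma D.1 satisfy
$$\int D_u(a)^2\,d\nu_O(u)\le\Delta_j^2/\phi_j\qquad(a\in A_b).\tag{7}$$

**Step 2: the prior.** Suppose that one set $\hat\Sigma$ is within $\eta$ of the surfaces given by both $(u_b)$ and $(u'_b)$. These surfaces are then within $2\eta$ of each other. Their slopes are at most $\gamma$, so for every $b$,
$$\|u_b-u_b'\|_\infty\le\frac{2(1+\gamma)}{1+2\gamma}=:2-4\gamma' .$$
Cover $\mathcal U_T(H_j)$ by finitely many open balls of radius $\gamma'$. Let $\mathcal O_j$ be the family of unions of these balls that have diameter at most $2$, and let $J=\max_j|\mathcal O_j|$.

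Given $\hat\Sigma$, let $O_b$ be the union of the balls that contain the $b$th coordinate of some configuration for which $\hat\Sigma$ is correct. Then $O_b\in\mathcal O_j$, and the recommendation can be correct only if $u_b\in O_b$ for all $b$.

Let $\bar\nu_j$ be the average of the $\nu_O$ over $O\in\mathcal O_j$. Under $\Pi$, each cell is independently *active* with probability
$$p=\frac{\gamma(1+s)}{N_0B}=o(1).$$
An active cell draws $u_b$ from $\bar\nu_j$, and an inactive cell has $u_b=0$. By Markov's inequality, $\Pi(V_s(v))\ge1-\gamma$.

**Step 3: most cells must be nearly certain.** The likelihood ratio of the history, relative to $v$, is $\prod_b\Lambda_b(u_b)$, where
$$\log\Lambda_b(u)=\frac1{\sigma^2}\sum_{t\le\tau:\,a_t\in A_b}\Big(D_u(a_t)\big(Y_t-\mu(a_t)\big)-\tfrac12D_u(a_t)^2\Big).$$
So the $u_b$ are independent under the posterior. Let $q_b$ be the posterior probability that $u_b\notin O_b$. The posterior probability of success is at most $\exp(-\sum_bq_b)$. Hence
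$$\mathbb P_\Pi\Big(\sum_bq_b>\delta/\gamma\Big)\le\frac{\delta}{1-e^{-\delta/\gamma}}\le\delta+\gamma .$$
Outside this event, all but $\gamma B$ cells satisfy
$$q_b\le\delta/(\gamma^2B).\tag{8}$$

**Step 4: certainty requires samples.** Let $n_b$ be the number of plays in $A_b$, and put
$$n_b^*=(1-2\gamma)\,2\sigma^2\phi_j\,\ell/\Delta_j^2 .$$
Let $m_{b,O}(n)$ be the sum of $\sigma^{-2}\xi_t\int D_u(a_t)\,d\nu_O(u)$ over the first $n$ plays in $A_b$. Call $b$ *typical* if it is inactive, $\int\Lambda_b\,d\bar\nu_j\le\gamma^{-2}$, and $|m_{b,O}(n)|\le\gamma\ell$ for all $O\in\mathcal O_j$ and all $n\le\min(n_b,n_b^*)$.

Given that $b$ is inactive, $\int\Lambda_b\,d\bar\nu_j$ has mean at most $1$. Each $m_{b,O}$, stopped after $n_b^*$ plays, is a martingale with variance at most $n_b^*\Delta_j^2/\sigma^2=O(\ell)$. By the inequalities of Markov and Doob, a cell is atypical with probability at most $p+\gamma^2+O(1/\ell)$. This is at most $2\gamma^2$ for small $\eta$ and large $\ell$. So with probability at least $1-2\gamma$, at most $\gamma B$ cells are atypical.

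Suppose that $b$ is typical and satisfies (8). By Bayes' formula,
$$q_b\ge\frac{(p/J)\int\Lambda_b\,d\nu_{O_b}}{1-p+p\int\Lambda_b\,d\bar\nu_j}\ge\frac{p\gamma^2}{J}\int\Lambda_b\,d\nu_{O_b}.$$
Therefore $\int\Lambda_b\,d\nu_{O_b}\le JN_0\gamma^{-5}e^{-\ell}$. If $n_b\le n_b^*$, however, Jensen's inequality and (7) give
$$\log\int\Lambda_b\,d\nu_{O_b}\ge m_{b,O_b}(n_b)-\frac{n_b\Delta_j^2}{2\sigma^2\phi_j}\ge-(1-\gamma)\ell .$$
The two bounds are incompatible for large $\ell$, so $n_b>n_b^*$.

Thus, with probability at least $1-\delta-3\gamma$, all but $2\gamma B$ cells have $n_b>n_b^*$. By Theorem 4.3, the $n_b^*$ agree up to a factor that depends only on $v$. On this event, (6) gives
$$\tau\ge(1-O(\gamma))\sum_bn_b^*\ge(1-O(\gamma))\,c^*(v)M\ell ,$$
with implied constants depending only on $v$. Choosing $\gamma$ small in terms of $\beta$ completes the proof. ∎

## E Proof of Lemma 5.3

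Write $\mathrm{ev}^\rho_w(u)=w_+\{u>\rho\}+w_-\{u<-\rho\}$. Fix $\theta\in(0,1)$ and a large integer $S$. Let $u$ be $C^{1,1}$ on $[-1,S+1]^k$ with $\|H+\nabla^2u\|\le1-\kappa$.

**Pinning the boundary.** Let $w^{\partial}$ put unit mass, on both sides, at each point of $n^{-1}\mathbb Z^k$ in the collar $[-1,S+1]^k\setminus(0,S)^k$. Suppose that $\rho\le n^{-2}$ and $\mathrm{ev}^\rho_{w^\partial}(u)<1$. Then $|u|\le n^{-2}$ at these points. Since $\|\nabla^2u\|\le2$, finite differences give $|u|+|\nabla u|\le C/n$ throughout the collar, with $C$ depending only on $k$.

Let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ on $[0,S]^k$ and vanishes outside $[-1,S+1]^k$. Choose it with first and second derivatives bounded in terms of $k$. Then
$$H+\nabla^2(\chi u)=\chi(H+\nabla^2u)+(1-\chi)H+O(1/n).$$
For an integer $n$ depending only on $k$ and $\kappa$, this has norm at most $1$. So $\chi u$ belongs to $\mathcal U$, the translate of $\mathcal U_{S+2}(H)$ to the larger cube. Also $|w^\partial|=O(S^{k-1})$.

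**Discretizing a valid design.** Take a valid design $w^0$ for $\mathcal U$, supported in $[-1,S+1]^k$, with $|w^0|\le\Phi(H)(S+2)^k+1$. Let $f^0$ be the average of the pointwise supremum and infimum of $\{\tilde u\in\mathcal U:\mathrm{ev}_{w^0}(\tilde u)<1\}$. This family contains $0$ and is uniformly Lipschitz, so $f^0$ is continuous. By validity, every member of the family is within $1$ of $f^0$.

Hence $\mathrm{ev}_{w^0}\ge1$ on the compact set $\mathcal K=\{\tilde u\in\mathcal U:\|\tilde u-f^0\|_\infty\ge1/\theta\}$. The sets $\{\tilde u:\mathrm{ev}_{w^0}^{2\rho}(\tilde u)>\theta\}$ are open, increase as $\rho\downarrow0$, and cover $\mathcal K$. So one of them, with $\rho\le n^{-2}$, contains $\mathcal K$.

Move the mass of $w^0$ to a finite grid, so fine that no member of $\mathcal U$ changes by more than $\rho$ along a move. Then divide the masses by $\theta$. The resulting design $w^1$ has $\mathrm{ev}^\rho_{w^1}\ge1$ on $\mathcal K$.

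**Conclusion.** Let $w=w^1+w^\partial$ and suppose that $\mathrm{ev}^\rho_w(u)<1$. Then $\chi u\in\mathcal U$ and $\mathrm{ev}_{w^1}^\rho(\chi u)<1$. So $\chi u\notin\mathcal K$, and $|u-f^0|\le1/\theta$ on $[0,S]^k$.

The rescaling $u\mapsto\theta u(\cdot/\sqrt\theta)$ preserves Hessians and improves this accuracy to $1$. It replaces $S$ by $T=\sqrt\theta S$ and $\rho$ by $\theta\rho$. As $S\to\infty$, we have $\limsup|w|/T^k\le\theta^{-1-k/2}\Phi(H)$. This is below $\Phi(H)+\kappa$ for $\theta$ close to $1$. Finally, reducing to $1$ any mass that exceeds $1$ does not affect property 2. ∎

## F Proof of Proposition 5.4

In Appendices F and G, constants $c$ and $C$ may depend on $d,r,L,\epsilon,\sigma,\kappa$, and $\eta$ is small.

Whatever the observations, CSI examines at most $Ch^{-d}$ cubes, and each patch has at most $C(h/\sqrt\eta)^k$ cells. So there are at most $\eta^{-d}$ measurements, line searches and probes in total. Each uses at most $C\ell_0$ plays, and therefore
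$$\tau\le C\eta^{-d}\ell_0\quad\text{always.}\tag{9}$$
For large $C_0$, each measurement is accurate to $\kappa\epsilon/4$ except with probability $\delta\eta^{3d}$. In Steps 1 and 2 we assume that all measurements are accurate.

**Step 1: detection.** Suppose that a cube $K$ of side $a\le a_0$ contains $x\in\Sigma$. The two open balls of radius $a/2$ tangent to $\Sigma$ at $x$ lie in $3K$ and miss $\Sigma$. Each contains a lattice point, and the means at these points differ by at least $\epsilon-2La$. So $K$ is kept. If instead $3K$ misses $\Sigma$, the means in $3K$ differ by at most $3\sqrt dLa$, and $K$ is discarded.

Hence the patches cover $\Sigma$, and $d_H(X,\Sigma)\le\frac32\sqrt d\,h$. By Lemma C.1(2), at most $Ca^{-k}$ cubes of side $a$ are kept. So Detection and Prediction use at most $Ch^{-k}\ell_0$ plays, and there are at most $CM$ cells.

**Step 2: prediction.** Fix a patch $K$ and a point $x_0\in\Sigma\cap3K$. By (1), the objective that defines $e$ is at most $Ch$ at $n(x_0)$. Therefore $|\langle e,x-x_0\rangle|\le Ch$ for all $x\in\Sigma$ with $|x-x_0|\le\sqrt h/2$. For each unit tangent vector $t$ at $x_0$, there is such a point of the form $x_0+\frac14\sqrt h\,t+O(h)$. So $e$ is within $C\sqrt h$ of a unit normal at $x_0$.

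By Lemma C.1(1), within the cylinder $Z_K=\{|z|\le4dh,\ |y|\le4dh\}$ the surface is the graph of a function $g$ with
$$|g|\le2dh,\qquad|\nabla g|\le C\sqrt h,\qquad\|r'\nabla^2g\|\le1-2\kappa .$$
In $Z_K$, the mean reward is within $\kappa\epsilon$ of $\hat\mu_+$ above the graph, and within $\kappa\epsilon$ of $\hat\mu_-$ below it. On the graph it is within $\kappa\epsilon$ of one of the two. A constant number of plays therefore gives a comparison that is correct with probability at least $2/3$, and Lemma C.2 provides line searches with $C\ell_0$ plays.

Let $\mathcal E$ be the event that all measurements, and all line searches of Prediction, succeed. On $\mathcal E$, the stencil data are within $\eta^2$ of $g$. Interpolation on the stencil is stable: for every quadratic $q_0$,
$$\sup_{|z|\le4dh}|q-q_0|+h^2\|\nabla^2q-\nabla^2q_0\|\le C\max_{\text{stencil}}|q-q_0|.\tag{10}$$
Taking for $q_0$ the first-order Taylor polynomial of $g$ gives $|g-q|\le Ch^2\le\sqrt\eta$. So every point of $\Sigma\cap K$ lies over a cell of $K$.

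**Step 3: the scores.** Condition on the outcome of Detection and Prediction, and suppose that $\mathcal E$ holds. We may regard each probe as having its own independent sequence of rewards. Its score is then a Gaussian random walk whose increments have variance $D^2/\sigma^2$.

A probe from $w_+$ is meant to lie above $\Sigma$, and a probe from $w_-$ below. If a probe lies on the opposite side, its increment (2) has mean at most $-D^2/(2\sigma^2)$. The exponential of its score is then a supermartingale. By the maximal inequality, it passes at level $x$ with probability at most $e^{-mx}$.

If the probe lies on the intended side, its mean increment $\iota$ satisfies
$$\iota\ge\frac{|D|(|D|-4\kappa\epsilon)}{2\sigma^2}\ge(1-8\kappa)\frac{\Delta(x)^2}{2\sigma^2}\quad\text{for all }x\in\Sigma\cap Z_K,\qquad\frac{D^2}{\sigma^2}\le C\iota^2.\tag{11}$$

**Step 4: the rising level.** Consider a cell that was not marked as failed during Prediction. Put $u(\zeta)=(g-q)(z_0+\lambda\zeta)/\eta$. Then
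$$\|H+\nabla^2u\|\le\|H-r'\nabla^2q\|+\|r'\nabla^2g\|\le1-\kappa .$$
Call the cell *bad* if $\sup_{[0,T]^k}|u-f|>1$. By Lemma 5.3, the probes of a bad cell that lie on the opposite side have total mass at least $1$. By Step 3 and independence, all the probes of a bad cell pass at level $x$ with probability at most $e^{-x}$.

Suppose that there are $n\ge1$ bad cells and that at least one survives the audit. There are two cases.

- At least $n/2$ bad cells fail. Then $F\ge n/2$, so some bad cell has passed at level $\log(4n/\delta)$. By a union bound, this has probability at most $\delta/4$.
- More than $n/2$ bad cells survive. Each of them has passed at level $\log(8/\delta)$. By Markov's inequality, this has probability at most $\delta/4$.

**Step 5: the recommendation.** Over a surviving cell that is not bad, the reported graph is within $\eta$ of $g$. Over a failed cell whose line searches succeed, it is within $Ca_0^2\eta+\eta^2\le\eta$ of $g$, where this $C$ depends only on $d$ and $r$. Every point of $\Sigma$ lies over a cell, so $d_H(\hat\Sigma,\Sigma)\le\eta$. The total error probability is at most $\delta/2+\delta\eta^{2d}\le\delta$.

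On $\mathcal E$ there are at most $CM$ cells, each costing at most $C\ell_0$ plays. Together with (9) and $\mathbb P(\mathcal E^c)\le\eta^{2d}$, this gives $\mathbb E[\tau]\le CM\ell_0$. ∎

## G Proof of Theorem 5.5

Define $\Phi_\kappa(H)=\kappa+\sup\{\Phi(H'):H'\in\mathcal H,\ \|H'-H\|<5\kappa\}$ and
$$\psi(x)=\frac{2\sigma^2\,\Phi_\kappa(r\,\mathrm{II}(x))}{(1-8\kappa)\,r'^{\,k/2}\,\Delta(x)^2},\qquad c_\kappa(v)=\int_\Sigma\psi\,dS .$$
By Lemma 4.2, $c_\kappa(v)\to c^*(v)$ as $\kappa\to0$.

Let $v'=(\Sigma',\mu')$ agree with $v$ outside a union $U$ of at most $s$ closed balls of radius $\sqrt\eta$. We run CSI in $v'$, work on $\mathcal E$, and write $g$ for the graph of $\Sigma'$ in a patch.

**Step 1: clean cells.** Call a patch *good* if $(z,g(z))\notin U$ for every stencil point $z$. Near these points $\Sigma'$ coincides with $\Sigma$. By Lemma C.1, $\Sigma$ is then also a graph $g_0$ over $\{|z|\le4dh\}$, with slope at most $C\sqrt h$, and $g_0=g$ on the stencil. Applying (10) to the second-order Taylor polynomial of $g_0$ gives
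$$|g_0-q|\le C_vh^{2+\alpha}=o(\eta),\qquad\|\nabla^2g_0-\nabla^2q\|\le C_vh^\alpha .\tag{12}$$
Here $C_v$ depends on $v$ only through a bound on the $C^{2,\alpha}$ norms of the local graphs of $\Sigma$.

So the cells of a good patch are not marked as failed during Prediction. Moreover, for $x\in\Sigma\cap Z_K$, the chosen $H$ is within $4\kappa+o(1)$ of $r\,\mathrm{II}(x)$, for a suitable normal and tangent basis. Therefore
$$|w|\le\Phi_\kappa(r\,\mathrm{II}(x))\,T^k .\tag{13}$$

Call a cell of a good patch *clean* if the graph of $g$ over $z_0+\lambda[-1,T+1]^k$ avoids $U$. There $g=g_0$, and the jumps of $v$ and $v'$ agree. By (12), every probe of a clean cell lies on its intended side.

Let $N$ be the number of cells that are not clean. Each ball of $U$ meets at most $C$ of the cylinders $Z_K$. In a good patch, it spoils at most $C$ cells. Since $z_K$ is uniform, it prevents a given patch from being good with probability at most $C(\sqrt\eta/h)^k$, and a patch has at most $C(h/\sqrt\eta)^k$ cells. Hence
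$$\mathbb E[N\mathbf 1_{\mathcal E}]\le Cs .\tag{14}$$

**Step 2: the leading term.** Let $i$ range over the probes of clean cells, with masses $m_i$ and mean increments $\iota_i$. There are at most $CM$ of them.

The parts of $\Sigma$ over the clean cells of a patch $K$ do not overlap, and each has area at least $(T\lambda)^k$. They lie in the cube $K^+$ obtained by enlarging $K$ by $C\sqrt\eta$. By (11) and (13),
$$\sum_i\frac{m_i}{\iota_i}\le W:=M\int_\Sigma\psi(x)\,n^+(x)\,dS(x),$$
where $n^+(x)$ counts the grid cubes $K$ of side $h$ with $x\in K^+$. We have $1\le n^+(x)\le2^d$. The grid is uniformly shifted, so $\mathbb E[n^+(x)]\le(1+C\sqrt\eta/h)^d\to1$. Thus
$$c_\kappa(v)M\le W\le CM,\qquad\mathbb E[W]=(c_\kappa(v)+o(1))M.\tag{15}$$

**Step 3: the audit.** The level never exceeds $C\ell_0$. By (11), for large $C_0$ the score of a probe in a clean cell exceeds this value after $n_0$ plays, except with probability $\delta\eta^{3d}$. Let $\mathcal E'\subset\mathcal E$ be the event that this holds for all such probes. Then $\mathbb P(\mathcal E'^c)\le2\eta^{2d}$.

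On $\mathcal E'$ no clean cell fails, so $F\le N$ and the level is at most
$$\ell_N=\log\frac{8(1+N)}{\delta}\le\ell+\frac{8(1+N)}{1+s}.$$
Probe $i$ is therefore played at most $\tau_i$ times, where $\tau_i$ is the first time its random walk reaches $m_i\ell_N$.

Condition on Detection and Prediction, which determine $N$, and put $t_i=m_i\ell_N/\iota_i$. By (11) and the Gaussian tail bound, $\mathbb P(\tau_i>n)\le\exp(-c(n-t_i)^2/n)$ for $n>t_i$. Summing over $n$ shows that $(\tau_i-t_i)_+$ has conditional mean at most $C\sqrt{\ell_N}$.

**Step 4: adding up.** A cell that is not clean costs at most $C\ell_0$ plays, including its repair. So on $\mathcal E'$,
$$\tau\le W\ell_N+\sum_i(\tau_i-t_i)_++C(N+h^{-k})\ell_0 .$$
Using (9), (14) and (15), we obtain
$$\mathbb E\big[(\tau-c_\kappa(v)M\ell)_+\big]\le o(M\ell)+CM\sqrt\ell+C(s+h^{-k})\ell_0 .$$
Since $\ell\to\infty$, the second term is $o(M\ell)$. Next, $\ell_0\le\ell+\log(1/\eta)$ and $h^{-k}\le CM/\log^2(1/\eta)$, so $h^{-k}\ell_0=o(M\ell)$. The same bound on $\ell_0$ gives $s\ell_0=o(M\ell)$ when $s\le\sqrt M$. When $\sqrt M<s\le s_\eta$, we have $\ell_0\le C\ell$, and again $s\ell_0=o(M\ell)$. This proves the first claim.

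**Step 5: one policy for all instances.** The error terms above are uniform in $v$ and $s$. The environment only determines how small $\eta$ must be in (12).

For $n\ge20$, let $V^{(n)}$ be the set of regular environments whose local graphs have $C^{2,1/n}$ norm at most $n$. Choose $\theta_n\downarrow0$ so that, whenever $\max(\eta,\delta)\le\theta_n$, CSI($1/n$) is an $(\eta,\delta)$-policy and the error term is at most $M\ell/n$ throughout $V^{(n)}$. Set $\kappa(\eta,\delta)=1/n$ for the largest $n$ with $\max(\eta,\delta)\le\theta_n$. Every regular $v$ lies in $V^{(n)}$ for all large $n$, and $c_{1/n}(v)\to c^*(v)$. This proves the second claim. ∎
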